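# A COMPLETE CLASS THEOREM FOR MULTIDIMENSIONAL NORMAL MEANS WITH AN UNKNOWN VARIANCE

Claude

*Autonomous unpublished manuscript*

Let $X\sim N_p(\theta,\sigma^2I_p)$ and $W\sim\sigma^2\chi^2_m$ be independent, and let $\theta$ be estimated under normalized squared error loss. When $\sigma^2$ is known, every admissible estimator is generalized Bayes. We show that this fails when $\sigma^2$ is unknown, and we identify the class that replaces the generalized Bayes estimators. Every admissible estimator is, for almost every sample, the unique minimizer of a criterion $Q(\theta,\|x-\theta\|^2+w)$ with $Q$ nondecreasing in its second argument. Conversely, every such generalized penalized least squares estimator is an almost everywhere limit of admissible estimators.

We also give conditions for admissibility within this class. A convex, real analytic penalty that tends to infinity always yields an admissible estimator. So does a prior whose marginal density is bounded, continuous and vanishes at infinity. Among separable, convex, piecewise analytic penalties that tend to infinity, analyticity is also necessary, so the lasso with a fixed penalty is inadmissible. For every $p\ge3$ we construct an admissible minimax estimator that is discontinuous and equals zero on an open set.

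*AMS 2000 subject classifications:* 62C07, 62C15, 62C10.

*Keywords and phrases:* normal mean problem, complete class, admissibility, unknown variance, penalized least squares, generalized Bayes estimator.

## 1. Introduction

Suppose that $X\sim N_p(\theta,\sigma^2I_p)$ and that the loss is squared error. For known $\sigma^2$, Brown (1971) proved that every admissible estimator of $\theta$ is generalized Bayes. This theorem is the reason why the search for good shrinkage estimators is conducted as a search for priors. It also shows that admissible estimators are analytic, which excludes thresholding and model selection rules.

In applications the variance is usually unknown and is estimated from a residual sum of squares. Brown & Han [B-H] studied this case, and in their Remark 3 they left open whether admissible estimators must still be generalized Bayes. To our knowledge the question has remained open. We answer it in the negative and determine the closure of the set of admissible estimators.

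### 1.1. Background

For known variance, the complete class theorem goes back to Sacks (1963) and Brown (1971). Berger & Srinivasan (1978) extended it to estimation of the natural parameter of an exponential family. With an unknown variance, $\theta$ is a ratio of natural parameters, and these theorems do not apply.

Work on the unknown variance case has concentrated on Bayes estimators. Strawderman (1973) found proper Bayes minimax estimators, and Maruyama & Strawderman [M-S] (2005) introduced a family of generalized Bayes minimax estimators. B-H adapted the growth and flatness conditions of Brown & Hwang (1982), and gave a necessary condition within the M-S family. M-S (2017, 2020) studied inadmissibility and admissibility among equivariant estimators. M-S (2021, 2023) proved admissibility among all estimators for hierarchical priors with the invariant prior on the scale, including the harmonic prior.

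Two results on penalized least squares with known variance are related to ours. Posterior means can be written as penalized least squares estimators (Gribonval 2011; Gribonval & Nikolova 2021). Estimators with convex penalties are admissible up to a universal constant factor in risk (Chen, Guntuboyina & Zhang 2017). Our results concern exact admissibility.

### 1.2. Outline and Contributions

The results fall into three parts.

- **The complete class.** The almost everywhere limits of admissible estimators are exactly the generalized penalized least squares estimators (Theorem 1). No smoothness, invariance or bounded risk is assumed. Membership is equivalent to an acyclicity condition on the estimator itself.
- **Sufficient conditions.** An estimator with finite risk is admissible if it has an analytic potential that satisfies a curvature condition and a barrier condition (Theorem 2). This yields admissible estimators that are inadmissible for every fixed $\sigma^2$. Admissible minimax estimators need not be generalized Bayes either (Theorem 3). For priors with a bounded continuous marginal density, the barrier condition alone suffices (Theorem 4).
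- **Necessary conditions.** Neither analyticity nor the barrier condition can be dropped (Theorems 5 and 6). For three classes of penalties and priors we obtain conditions that are both necessary and sufficient (Corollary 4).

One fact underlies these results. With an unknown variance, a Bayes estimator depends only on the level sets of the marginal density. Priors concentrated on very small variances can reproduce given level sets while putting almost all of the weight on one of them. An estimator can therefore be proved unimprovable one level set at a time.

We do not decide the admissibility of every member of the class. In particular, Theorems 2 and 4 assume regularity at $w=0$ and do not cover the scale equivariant estimators of M-S (2021, 2023).

Section 2 gives the notation, section 3 the theorems, section 4 examples, and section 5 the proofs.

## 2. Definition and Notation

Let $p,m\ge1$, $n=p+m$ and $\eta=1/\sigma^2$. We observe independent

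$$X\sim N_p(\theta,\eta^{-1}I_p),\qquad W\sim\eta^{-1}\chi^2_m.$$

Write $z=(x,w)$, $\mathcal Z=\mathbb R^p\times(0,\infty)$, $\bar{\mathcal Z}=\mathbb R^p\times[0,\infty)$, and

$$S(\theta,z)=\|x-\theta\|^2+w,\qquad t=\|x\|^2+w.$$

With respect to a measure $\mu(dz)\propto w^{m/2-1}dx\,dw$, the density of the data is $f(z\mid\theta,\eta)=\eta^{n/2}e^{-\eta S(\theta,z)/2}$.

An estimator is a Borel map $\delta:\mathcal Z\to\mathbb R^p$, and estimators that agree almost everywhere are identified. The risk is $R(\theta,\eta,\delta)=E\,\eta\|\delta-\theta\|^2$, which may be infinite. Domination and admissibility refer to the whole parameter space $\mathbb R^p\times(0,\infty)$. A class is *complete* if every estimator outside it is dominated by one inside it.

For a possibly improper prior $G$, put

$$M_G=\int f\,dG,\qquad K_G=\int\eta f\,dG,\qquad \delta_G=K_G^{-1}\int\eta\theta f\,dG.$$

We call $M_G$ the marginal density. If the last two integrals converge absolutely on $\mathcal Z$, then $\delta_G$ is the generalized Bayes estimator. It is a ratio of Laplace transforms, and hence analytic on $\mathcal Z$.

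**DEFINITION 1.** *An estimator $\delta$ is a generalized penalized least squares estimator if there is a function $Q:\mathbb R^p\times(0,\infty)\to(-\infty,\infty]$, nondecreasing in its second argument, such that for almost every $z$ the point $\delta(z)$ is the unique minimizer of $\theta\mapsto Q(\theta,S(\theta,z))$. The class of these estimators is denoted by $\mathcal P$.*

The choice $Q(\theta,s)=s+P(\theta)$ gives the ordinary penalized least squares estimator, which we denote by $\delta_P$.

**DEFINITION 2.** *Write $z\to z'$ if $S(\delta(z),z')<S(\delta(z),z)$. The estimator $\delta$ is acyclic if some set of full measure contains no cycle $z_0\to z_1\to\cdots\to z_k=z_0$.*

Thus $z\to z'$ means that the estimate computed from $z$ fits $z'$ better than it fits $z$. For a differentiable estimator define the $p\times p$ matrix

$$A(z)=\frac{\partial\delta}{\partial x}+2\,\frac{\partial\delta}{\partial w}\,(\delta-x)^T.\tag{1}$$

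Acyclicity and $A$ are the analogues of the strong axiom of revealed preference and of the Slutsky matrix in demand theory (Houthakker 1950; Richter 1966).

**Remark 1** (Linear Regression): Let $y=\mathbf D\beta+\sigma\epsilon$, where $\epsilon\sim N_n(0,I_n)$ and $\mathbf D$ has full rank $p<n$. Put $\theta=(\mathbf D^T\mathbf D)^{1/2}\beta$. Then $S=\|y-\mathbf D\beta\|^2$, the loss is $\|\mathbf D(\hat\beta-\beta)\|^2/\sigma^2$, and a penalty on $\beta$ is a penalty on $\theta$. Our results apply to this model through this change of variables.

## 3. Main Results

### 3.1. Complete Class Theorem

**THEOREM 1.** *For any estimator $\delta$ the following are equivalent:*

(a) *$\delta$ is a generalized penalized least squares estimator;*

(b) *$\delta$ is acyclic;*

(c) *$\delta$ is an almost everywhere limit of generalized Bayes estimators;*

(d) *$\delta$ is an almost everywhere limit of admissible estimators.*

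*In (d) the admissible estimators can be chosen to take finitely many values. The class $\mathcal P$ is the smallest complete class that is closed under almost everywhere limits.*

In particular, every admissible estimator belongs to $\mathcal P$. The theorem also gives a local test for inadmissibility.

**COROLLARY 1.** *If $\delta\in\mathcal P$ is continuously differentiable on an open set, then $A$ is symmetric and positive semidefinite on that set.*

### 3.2. Admissibility Theorem

We call $V$ a *potential* of $\delta$ if $\partial_wV>0$ and

$$\delta=x-\frac{\nabla_xV}{2\,\partial_wV}.\tag{2}$$

For a smooth member of $\mathcal P$ with smooth $Q$ and $\partial_sQ>0$, the minimized criterion is a potential. If $M_G$ is finite, then $-\log M_G$ is a potential of $\delta_G$.

**CONDITION 1.** *$V$ is real analytic on a neighborhood of $\bar{\mathcal Z}$, $\partial_wV>0$ there, and $A$ is positive definite on $\bar{\mathcal Z}$.*

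**CONDITION 2.** *For each $x$, $V(x,w)\to\infty$ as $w\to\infty$. For each $s$, every bounded subset of $\mathbb R^p$ lies in a bounded open set $O$ such that $V(x,0)>s$ for all $x\in\partial O$.*

We call Condition 2 the Barrier Condition. It holds whenever $V(z)\to\infty$ as $\|z\|\to\infty$, at any rate.

**THEOREM 2.** *If $\delta$ has finite risk at every parameter value and has a potential satisfying Conditions 1 and 2, then $\delta$ is admissible.*

By Corollary 1, positive definiteness in Condition 1 is necessary whenever $A$ is nonsingular.

**COROLLARY 2.** *Let $P$ be real analytic on $\mathbb R^p$, let $\nabla^2P+2I_p$ be positive definite everywhere, and let $P(\theta)\to\infty$ as $\|\theta\|\to\infty$. Then $\delta_P$ is admissible. In particular, this holds for every convex analytic penalty that tends to infinity.*

Requiring minimaxity does not restore Brown's theorem.

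**THEOREM 3.** *Let $p\ge3$ and $\alpha=(p-2)/(m+2)$. For all sufficiently small $\tau>0$, the estimator*

$$\delta(x,w)=\begin{cases}0&\text{if }\ w^{-1/\alpha}<t<1+\tau,\\[4pt] \Big(1-\dfrac{\alpha}{\|x\|^2/w+1+\alpha}\Big)x&\text{otherwise}\end{cases}$$

*is admissible and minimax. It is not generalized Bayes.*

The second line is the simple Bayes estimator of M-S (2005), whose admissibility is due to M-S (2023).

### 3.3. Application to a Hierarchical Prior Setting

For generalized Bayes estimators, Condition 1 is not needed.

**THEOREM 4.** *Suppose that $M_G$ is bounded and continuous on $\bar{\mathcal Z}$, and that $-\log M_G$ satisfies Condition 2. Then $\delta_G$ is admissible. In particular, $\delta_G$ is admissible if $M_G$ is bounded, continuous and vanishes at infinity.*

Consider the M-S model with an extra exponential factor in the prior on the precision:

$$\theta\mid\nu,\eta\sim N_p(0,\nu\eta^{-1}I_p),\qquad h(\nu)=\nu^b(1+\nu)^{-a-b-2},\qquad\pi(\eta)=\eta^{-k-1/2}e^{-\beta\eta/2}.\tag{3}$$

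Its estimator is the M-S estimator with $w$ replaced by $w+\beta$.

**COROLLARY 3.** *If $a>-p/2-1$, $b>-1$, $k<(n+1)/2$ and $\beta>0$, then the generalized Bayes estimator under (3) is admissible.*

**Remark 2:** For $\beta=0$, Theorem 3 of B-H requires $(a+2)m+(k+a+3/2)p+1-2k\ge0$. This restriction disappears for every $\beta>0$. Admissibility therefore does not detect an overly diffuse prior on $\theta$ once the marginal density satisfies Theorem 4. Our admissibility proofs use the fact that $\sigma^2$ may be arbitrarily small.

### 3.4. Necessary Conditions for Admissibility

**THEOREM 5.** *Let $\delta$ depend only on $x$ and be bounded near $x_0$. Let $g_1\ne g_2$ be real analytic functions on a ball centered at $x_0$. Suppose that, near $x_0$, one coordinate of $\delta$ equals $g_1$ on one side of a $C^1$ hypersurface through $x_0$ and equals $g_2$ on the other side. Then $\delta$ is inadmissible.*

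**THEOREM 6.** *Let $p\ge3$. Suppose that $\delta$ has a $C^1$ potential $V$ on $\mathcal Z$ that is bounded below, is concave in $w$, and tends to infinity as $w\to\infty$. If $\sup_xV(x,w_0)<\infty$ for some $w_0>0$, then $\delta$ is inadmissible.*

Call a continuous function on $\mathbb R$ *piecewise analytic* if it has finitely many pieces, each of which extends analytically past its endpoints.

**COROLLARY 4.**

(i) *Let $P(\theta)=\sum_i\rho_i(\theta_i)$, where each $\rho_i$ is convex, piecewise analytic and tends to infinity at $\pm\infty$. Then $\delta_P$ is admissible if and only if every $\rho_i$ is analytic.*

(ii) *Let $p\ge3$. Let $P$ be spherically symmetric, analytic and bounded below, with $\nabla^2P+2I_p$ positive definite. Then $\delta_P$ is admissible if and only if $P$ is unbounded.*

(iii) *Let $p\ge3$. Let $G$ be spherically symmetric in $\theta$, with $M_G$ bounded and uniformly continuous on $\bar{\mathcal Z}$. Then $\delta_G$ is admissible if and only if $\inf_xM_G(x,0)=0$.*

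Part (iii) covers every bounded spherically symmetric prior density for $\theta$ combined with an independent gamma prior for $\eta$.

## 4. Examples

### 4.1. Fixed Penalties

By Corollary 2, the following penalties give admissible estimators in every dimension:

$$\sum_i\log\cosh\theta_i,\qquad\sum_i(\epsilon+\theta_i^2)^{1/2}\ \ (\epsilon>0),\qquad\sum_i\theta_i^4,\qquad c\log(1+\|\theta\|^2)\ \ (0<c<8).$$

By Theorem 5, the lasso, the elastic net and hard thresholding with fixed positive tuning constants are inadmissible. For the lasso this holds for every full rank design, because the solution is piecewise affine but not affine.

The estimator for $\sum_i\theta_i^4$ is not generalized Bayes. Suppose that it were. Fix $t$ and set $x_2=\cdots=x_p=0$. As a ratio of Laplace transforms, $\delta_1$ would be meromorphic in the strip $|\operatorname{Re}x_1|<\sqrt t$. Since $t$ is arbitrary, it would be meromorphic on $\mathbb C$. The identity $\delta_1+2\delta_1^3=x_1$ would make it entire and $O(|x_1|^{1/3})$, hence constant, which is false.

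By Brown's theorem this estimator is inadmissible for each known $\sigma^2$. Yet no single estimator improves on it for all $\sigma^2$.

### 4.2. Plug-in Estimators

B-H ask whether the estimators used in practice are close to being admissible. Theorem 1 answers this in the sense of almost everywhere approximation.

The James-Stein positive part estimator $(1-cw/\|x\|^2)_+x$, $c>0$, is a limit of admissible estimators. To see this, let

$$V(z)=\min_{0<\kappa\le1}\kappa^{-c/(1+c)}(w+\kappa\|x\|^2).$$

At the minimizing $\kappa$ the estimator equals $(1-\kappa)x$. This point minimizes $S(\theta,z)+\kappa\|\theta\|^2/(1-\kappa)$, with minimum value $w+\kappa\|x\|^2$; for $\kappa=1$ the penalty means the constraint $\theta=0$. Hence $z\to z'$ implies $V(z')<V(z)$, and there are no cycles.

The square-root lasso, with $Q=\sqrt s+\lambda\|\theta\|_1$, also belongs to $\mathcal P$. So does least squares after AIC or BIC selection, with $Q=n\log s+\lambda\,\#\{i:\theta_i\ne0\}$.

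Soft thresholding at the estimated level $\lambda\sqrt w$ is different when $p\ge2$. On the set $0<x_1<\lambda\sqrt w<x_2$ we have $A_{12}=0$ and $A_{21}=\lambda x_1/\sqrt w$. By Corollary 1 this estimator is not even a limit of admissible estimators.

## 5. Proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line, and auxiliary letters are local to each proof.

Let $d=p+1$. We often identify $z$ with its natural coordinates $\zeta=(x,-t/2)\in\mathbb R^d$, in which $\bar{\mathcal Z}$ is convex. With $\xi=\eta(\theta,1)$, the density $f$ is a constant multiple of $e^{\xi\cdot\zeta}$, and

$$S(\theta,z')<S(\theta,z)\iff(\theta,1)\cdot(\zeta'-\zeta)>0.\tag{4}$$

Put $B(\theta,s)=\{z\in\mathcal Z:S(\theta,z)<s\}$.

The first lemma is the necessary condition of Stein (1955) and Farrell (1968). We include a proof because risks may be infinite.

**LEMMA 1.** *If $\delta$ is admissible, then there are a parameter point $\vartheta_0$ and finitely supported priors $G_j$ such that $G_j\{\vartheta_0\}\ge1$ and $\int\|\delta_{G_j}-\delta\|^2K_{G_j}\,d\mu\to0$.*

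**Proof of Lemma 1:** The set $\Theta_0=\{\vartheta:R(\vartheta,\delta)<\infty\}$ is nonempty, since otherwise a constant would dominate $\delta$. Fix $\vartheta_0\in\Theta_0$ and $\epsilon>0$.

On $L^2(P_{\vartheta_0})$ each $R(\vartheta,\cdot)$ is convex and, by Fatou's lemma, lower semicontinuous. The set $\{R(\vartheta_0,\cdot)\le R(\vartheta_0,\delta)-\epsilon\}$ is weakly compact. By admissibility it misses the intersection of the weakly closed sets $\{R(\vartheta,\cdot)\le R(\vartheta,\delta)+\tau\}$ over $\vartheta\in\Theta_0$ and $\tau>0$. So it misses such an intersection over finitely many $\vartheta_1,\dots,\vartheta_k$ and a single $\tau$.

Separation in $\mathbb R^{k+1}$ gives $\lambda_i\ge0$, not all zero, such that

$$\sum_{i=0}^k\lambda_iR(\vartheta_i,\delta')\ge\sum_{i=0}^k\lambda_iR(\vartheta_i,\delta)-\lambda_0\epsilon+\tau\sum_{i=1}^k\lambda_i$$

for every $\delta'$ with finite risk at these points. Taking $\delta'=\delta$ shows that $\lambda_0>0$, so we may take $\lambda_0=1$. Let $G$ put mass $\lambda_i$ at $\vartheta_i$, and take $\delta'=\delta_G$. The difference of Bayes risks, which equals $\int\|\delta_G-\delta\|^2K_G\,d\mu$, is then at most $\epsilon$. ∎

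For a prior $H$ and a given estimator $\delta$, put

$$D_H=\int\eta(\theta-\delta)f\,dH=\nabla_xM_H+2(\delta-x)\,\partial_wM_H.$$

**LEMMA 2.** *If $\delta+\gamma$ is at least as good as $\delta$, and $\int R(\cdot,\delta)\,dH<\infty$, then*

$$\int\|\gamma\|^2K_H\,d\mu\le2\int\|\gamma\|\,\|D_H\|\,d\mu<\infty.$$

**Proof of Lemma 2:** Both Bayes risks are finite, so the Cauchy-Schwarz inequality justifies Fubini's theorem. Their difference is $\int(\|\gamma\|^2K_H-2\gamma\cdot D_H)\,d\mu$, and it is nonpositive. ∎

The next lemma uses the device of Stein (1956) for Hotelling's test. Its repeated use resembles the stepwise Bayes arguments of Brown (1981) and Brown & Farrell (1985).

**LEMMA 3.** *Let $\delta+\gamma$ be at least as good as $\delta$, and let $R(\theta_0,1,\delta)<\infty$. Suppose that $\gamma=0$ a.e. on a set $T$, and that $\delta=\theta_0$ on $B(\theta_0,s)\setminus T$. Then $\gamma=0$ a.e. on $B(\theta_0,s)$.*

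**Proof of Lemma 3:** Compare the risks at $(\theta_0,\eta)$ for $\eta\ge1$, and cancel the integrals over $T$. With $S=S(\theta_0,z)$,

$$\int_{B(\theta_0,s)\setminus T}\|\gamma\|^2e^{\eta(s-S)/2}d\mu\le\int_{S\ge s}\|\delta-\theta_0\|^2e^{\eta(s-S)/2}d\mu\le C.$$

Now let $\eta\to\infty$. ∎

**Proof of Theorem 1:**

*(a) implies (b).* Let $V(z)$ be the minimum of the criterion. If $z\to z'$, then

$$V(z')\le Q(\delta(z),S(\delta(z),z'))\le V(z).$$

By uniqueness, the first inequality is strict unless $\delta(z')=\delta(z)$. Hence $\delta$ is constant along any cycle. But then $S$ decreases strictly around the cycle, which is impossible.

*(d) implies (c).* By Lemma 1, each admissible estimator is a limit in probability of Bayes estimators. All the sampling distributions are equivalent, so a diagonal argument gives (c).

*(c) implies (b).* For points $\zeta_0,\dots,\zeta_k=\zeta_0$, convexity gives

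$$\sum_i\xi\cdot(\zeta_{i+1}-\zeta_i)e^{\xi\cdot\zeta_i}\le\sum_i\big(e^{\xi\cdot\zeta_{i+1}}-e^{\xi\cdot\zeta_i}\big)=0.$$

Integrating over the parameter gives $\sum_iK_G(z_i)\,(\delta_G(z_i),1)\cdot(\zeta_{i+1}-\zeta_i)\le0$. By (4), $\delta_G$ has no cycle in $\mathcal Z$. A cycle consists of finitely many strict inequalities, so acyclicity is preserved under almost everywhere limits.

*(b) implies (a).* The construction follows the utility representation of Rader (1963). Let $E$ be a Borel set of full measure that contains no cycle, and write $B_z=B(\delta(z),S(\delta(z),z))$.

Let $L(\theta,s)$ be the union of $B(\theta,s)$ and of all sets $B_{z_k}$ for which there is a chain $z_1\to\cdots\to z_k$ in $E$ with $k\ge1$ and $z_1\in B(\theta,s)$. Enumerate the closed rational balls in $\mathcal Z$ as $T_1,T_2,\dots$, and define

$$Q(\theta,s)=\sum_i2^{-i}\,1\{T_i\subset L(\theta,s)\},\qquad V(z)=Q(\delta(z),S(\delta(z),z)).$$

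The function $Q$ is nondecreasing in $s$. The set $\{(\theta,s,z):z\in L(\theta,s)\}$ is open, so $Q$ is lower semicontinuous and $V$ is Borel.

Let $z'\in E\cap B(\theta,s)$. The open set $L(\theta,s)$ contains both $z'$ and $L(\delta(z'),S(\delta(z'),z'))$. By acyclicity the latter set does not contain $z'$. Therefore

$$V(z')<Q(\theta,s)\qquad\text{for all }z'\in E\cap B(\theta,s).\tag{5}$$

In particular, $V$ is strictly increasing in $w$ on $E$, and its level sets are null.

We claim that for almost every $z$ the set $\{V>V(z)\}$ has upper density at least $1/2$ at $z$, in natural coordinates. Otherwise there are $\epsilon,r_0>0$ and a bounded set $T$ of positive measure with the following property: for $z\in T$ and $r<r_0$, the set $\{V>V(z)\}$ fills at most a fraction $1/2-\epsilon$ of the ball of radius $r$ about $z$. Let $v_r$ be the volume of this ball. By the Lebesgue density theorem, the pairs in $T\times T$ at distance less than $r$ have measure $(1+o(1))|T|v_r$ as $r\to0$. By symmetry, exactly half of this measure lies on pairs with $V(z')>V(z)$. This is a contradiction.

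Fix a point $z\in E$ with this density property. We show that

$$\limsup_jQ(\theta_j,S(\theta_j,z))\le V(z)\quad\Longrightarrow\quad\theta_j\to\delta(z).\tag{6}$$

If not, then along a subsequence the unit vectors in the directions $(\theta_j,1)$ converge to some $u$ different from the unit vector in the direction $(\delta(z),1)$. By (4) and (5), $V\le V(z)$ almost everywhere on both half-spaces

$$\{u\cdot(\zeta'-\zeta)>0\}\qquad\text{and}\qquad\{(\delta(z),1)\cdot(\zeta'-\zeta)>0\}.$$

The complement of their union has density less than $1/2$ at $z$, which is a contradiction. Applying (6) to constant sequences shows that $\delta(z)$ is the unique minimizer.

*(b) implies (d).* Let $V^+(z)=\inf\{V(z'):z'\in E,\ z\in B_{z'}\}$, an upper semicontinuous function. For points $(x,w)$ and $(x,w')$ of $E$ with $w<w'$,

$$V(x,w)\le V^+(x,w)\le V(x,w').$$

So for fixed $x$ the open intervals $(V,V^+)$ are disjoint, and only countably many are nonempty. By Fubini's theorem, $V^+=V$ almost everywhere.

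For each rational $q$, the union of the open sets $B_{z'}$ with $V(z')<q$ equals a countable subunion. Hence there is a sequence $z_i\in E$ such that $V^+(z)=\inf\{V(z_i):z\in B_{z_i}\}$ for all $z$.

Arrange $z_1,\dots,z_N$ in increasing order of $V$. Let $\delta_N(z)=\delta(z_i)$, where $z_i$ is the first of these points with $z\in B_{z_i}$. Let $\delta_N(z)=0$ if there is no such point. For almost every $z$ and all large $N$,

$$Q(\delta_N(z),S(\delta_N(z),z))\le\min\{V(z_i):i\le N,\ z\in B_{z_i}\}.$$

The right side tends to $V(z)$, so $\delta_N\to\delta$ almost everywhere by (6).

Suppose that $\delta_N+\gamma$ is at least as good as $\delta_N$. Apply Lemma 3 to the sets $B_{z_i}$ in the chosen order, and then to $B(0,s)$ for every $s$. This gives $\gamma=0$ almost everywhere. Thus $\delta_N$ is admissible.

*Completeness.* Let $R(\vartheta_0,\delta)<\infty$. The estimators that are at least as good as $\delta$ form a closed convex subset of $L^2(P_{\vartheta_0})$. The unique minimizer of $R(\vartheta_0,\cdot)$ on this set is admissible. An estimator whose risk is infinite everywhere is dominated by $0$, which is admissible by Lemma 3. So the admissible estimators form a complete class. Every complete class contains them, and the last assertion follows. ∎

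**Proof of Corollary 1:** Fix $z$ in the open set and vectors $a_0,\dots,a_k$ with $a_0=a_k=0$. For small $h>0$ define $z_0=z$ and

$$x_i=x+ha_i,\qquad t_{i+1}=t_i+2\delta(z_i)\cdot(x_{i+1}-x_i)-h^3.$$

Then $z_i\to z_{i+1}$ and $\delta(z_i)=\delta(z)+hAa_i+o(h)$. Hence

$$t_k-t_0=2h^2\sum_i(Aa_i)\cdot(a_{i+1}-a_i)+o(h^2).$$

If the sum is positive, then $z_k\to z_0$ and we have a cycle. By continuity, this cycle can be moved into any set of full measure. So the sum is always nonpositive, which says that $a\mapsto Aa$ is cyclically monotone. By Rockafellar (1970, Theorem 24.8) it is the gradient of a convex function. ∎

Theorem 2 needs priors that reproduce a given estimator with an exponentially small error. They are supplied by the next lemma. Its contour argument is of the kind used in analytic microlocal analysis (Sjöstrand 1982).

**LEMMA 4.** *Let $\psi$ be real analytic, with positive definite Hessian, near a compact set $U\subset\mathbb R^d$. Put $\ell_a(\zeta)=\psi(a)+\nabla\psi(a)\cdot(\zeta-a)$, and assume that*

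$$\ell_a(\zeta)\le\psi(\zeta)-c\|\zeta-a\|^2\qquad(a,\zeta\in U).\tag{7}$$

*Let $\Gamma_1$ be a compact subset of the interior of $U$. Then there are $\epsilon>0$ and continuous functions $b_k$ on $U$ such that, for large $k$, $ck^{d/2}\le b_k\le Ck^{d/2}$ and*

$$\Big\|\int_U\{\nabla\psi(a)-\nabla\psi(\zeta)\}\,e^{k\ell_a(\zeta)}b_k(a)\,da\Big\|\le Ce^{k(\psi(\zeta)-\epsilon)}\qquad(\zeta\in\Gamma_1).\tag{8}$$

**Proof of Lemma 4:** Choose $r>0$ so that $\psi$ is holomorphic near $\{a+iy:a\in U,\ \|y\|\le r\}$ and satisfies $\operatorname{Re}\psi(a+iy)\le\psi(a)-c\|y\|^2$ there. Let $\chi$ be smooth and even, supported in $\|y\|\le r$, and equal to $1$ on $\|y\|\le r/2$. Define

$$b_k(a)=k^d\det\nabla^2\psi(a)\int\chi(y)\exp\{k[\psi(a+iy)-\psi(a)-iy\cdot\nabla\psi(a)]\}\,dy.$$

This function is real because $\chi$ is even. Rescaling $y$ by $k^{-1/2}$ shows that $k^{-d/2}b_k\to(2\pi)^{d/2}(\det\nabla^2\psi)^{1/2}$ uniformly on $U$.

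Fix $\zeta\in\Gamma_1$. Call a quantity *negligible* if it is $O(e^{-\epsilon k})$ for some $\epsilon>0$, uniformly in $\zeta$. Let $v_0=\nabla\psi(\zeta)$, let $\mathcal B$ be the ball of radius $\rho$ about $v_0$, and let $a(v)$ be the local inverse of $\nabla\psi$ on $\mathcal B$. Here $\rho$ is a small constant. For a bounded holomorphic function $q$ put

$$\Phi(u,v)=\psi(u)-\psi(\zeta)-v\cdot(u-\zeta),\qquad I_q(a,v)=\int\chi(y)\,q(a+iy)\,e^{k\Phi(a+iy,v)}dy.$$

Divide the integral in (8) by $e^{k\psi(\zeta)}$. By (7), the part outside $a(\mathcal B)$ is negligible. The remaining part equals

$$k^d\int_{\mathcal B}(v-v_0)\,I_1(a(v),v)\,dv.\tag{9}$$

By holomorphy and integration by parts in $y$,

$$\nabla_aI_q(a,v)=i\int\nabla\chi(y)\,q(a+iy)\,e^{k\Phi(a+iy,v)}dy.$$

Let $v\in\mathcal B$, and let $a$ lie on the segment from $\zeta$ to $a(v)$. Then $\operatorname{Re}\Phi\le C\rho^2-cr^2/4$ on the support of $\nabla\chi$. This bound is negative for small $\rho$, so $\nabla_aI_q$ is negligible on the segment. Hence $I_q(a(v),v)-I_q(\zeta,v)$ is negligible, and we may replace $a(v)$ by $\zeta$ in (9).

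For $v\in\partial\mathcal B$, (7) shows that $I_q(a(v),v)$ is negligible. So $I_q(\zeta,v)$ is also negligible on $\partial\mathcal B$.

Finally, write $\partial_j\psi(u)-\partial_j\psi(\zeta)=\sum_lq_{jl}(u)(u_l-\zeta_l)$, where $q_{jl}(u)=\int_0^1\partial_j\partial_l\psi(\zeta+s(u-\zeta))\,ds$. Differentiation under the integral gives

$$k(v-v_0)_j\,I_1(\zeta,v)=-\partial_{a_j}I_1(\zeta,v)-\sum_l\partial_{v_l}I_{q_{jl}}(\zeta,v).$$

Integrate this over $\mathcal B$. The first term is negligible. By the divergence theorem, the others become negligible integrals over $\partial\mathcal B$. ∎

**Proof of Theorem 2:** We use natural coordinates, in which (2) reads $\nabla V=-2(\partial_wV)(\delta,1)$.

*Step 1: convexity of the level sets.* If $h=(h',h_d)\ne0$ and $\nabla V\cdot h=0$, then $h'\ne0$, and the derivative of $\delta$ along $h$ is $Ah'$. Therefore

$$h^T\nabla^2V\,h=-2(\partial_wV)\,h'^TAh'<0.\tag{10}$$

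So along any segment in $\bar{\mathcal Z}$, the second derivative of $V$ is negative wherever the first derivative vanishes. It follows that if $\nabla V(a)\cdot(\zeta-a)\le0$ and $\zeta\ne a$, then $V$ decreases strictly along the segment from $a$ to $\zeta$.

*Step 2: the first level at which an improvement could act.* Suppose that $\delta+\gamma$ is at least as good as $\delta$ and that $\gamma$ is not zero almost everywhere. By Condition 2 there are $s$ and a bounded open set $O$ such that $V>s$ over $\partial O$, and $\gamma\ne0$ on a nonnull subset of $\{x\in O,\ V<s\}$. The set $\mathcal C=\{z\in\bar{\mathcal Z}:x\in O,\ V\le s\}$ is compact.

Let $s_0<s$ be the essential infimum of $V$ on $\mathcal C\cap\{\gamma\ne0\}$, and put

$$\Gamma=\mathcal C\cap\{V=s_0\},\qquad F=\bar{\mathcal Z}\setminus\{x\in O,\ V<s_0\}.$$

Then $\Gamma$ is nonempty and compact, $F$ is closed, and $\gamma=0$ a.e. outside $F$. Moreover,

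$$\nabla V(a)\cdot(\zeta-a)>0\qquad(a\in\Gamma,\ \zeta\in F,\ \zeta\ne a).\tag{11}$$

Indeed, otherwise $V$ would decrease strictly from $a$ to $\zeta$. The segment could not cross $\partial O$, and $\zeta$ would lie outside $F$.

*Step 3: localization.* Let $\psi=e^{-\lambda(V-s_0)}$. Its Hessian is $\lambda\psi(\lambda\nabla V\nabla V^T-\nabla^2V)$. By (10) and compactness, this is positive definite on $\Gamma$ for large $\lambda$. By (11), $\ell_a(\zeta)<1$ for $a\in\Gamma$ and $\zeta\in F\setminus\{a\}$.

Hence (7) holds on a compact neighborhood $U_0$ of $\Gamma$ in $\mathbb R^d$. Near the diagonal this follows from Taylor's theorem, and away from it by continuity. We may assume that $x\in O$ on $U_0$, and that the Hessian of $\psi$ is positive definite there. On $U_0$ we have $\nabla\psi(a)=\kappa(a)(\delta(a),1)$ with $\kappa>0$, where $\delta$ is extended by (2). In particular, $\ell_a(\zeta)\le C-ct$ for $a\in U_0$ and $\zeta\in\bar{\mathcal Z}$.

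By this bound and compactness, $\Gamma$ has a compact neighborhood $U\subset U_0$ such that $\ell_a(\zeta)\le1-c$ for $a\in U$ and $\zeta\in F\setminus\operatorname{int}U_0$. Choose $s_1\in(s_0,s)$ so that $\Gamma_1=\mathcal C\cap\{s_0\le V\le s_1\}$ lies in the interior of $U$. For $\zeta\in(F\cap U_0)\setminus\Gamma_1$ we have $\ell_a(\zeta)\le\psi(\zeta)\le e^{-\lambda(s_1-s_0)}$. Combining these bounds gives, for some $\epsilon>0$,

$$\ell_a(\zeta)\le1-\epsilon(1+t)\qquad(a\in U,\ \zeta\in F\setminus\Gamma_1).\tag{12}$$

*Step 4: the priors.* The function $e^{k\ell_a}$ is a positive multiple of the density $f$ at $(\theta,\eta)=(\delta(a),k\kappa(a))$. With $b_k$ as in Lemma 4, the function $\int_Ue^{k\ell_a}b_k(a)\,da$ is therefore the marginal density of a finite prior $H_k$ with compact support. On that support $f\le C_ke^{-c_kt}$, so $\delta$ has finite Bayes risk under $H_k$.

Integrating over $\|a-\zeta\|\le k^{-1/2}$ shows that $K_{H_k}\ge ce^{k\psi}$ on $\Gamma_1$. Next, let $T_\zeta(v',v_d)=v'-v_d\,\delta(\zeta)$. Then

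$$D_{H_k}(\zeta)=k\,T_\zeta\int_U\nabla\psi(a)\,e^{k\ell_a(\zeta)}b_k(a)\,da,\qquad T_\zeta\nabla\psi(\zeta)=0.$$

Use (8) on $\Gamma_1$, where $\psi\le1$, and use (12) on the rest of $F$. After reducing $\epsilon$ we obtain

$$\|D_{H_k}\|\le Ck^{1+d/2}e^{k(1-\epsilon)}(1+\|\delta\|)e^{-\epsilon t}\qquad\text{on }F.$$

Since $\delta$ and $\delta+\gamma$ have finite risk, $\|\gamma\|(1+\|\delta\|)e^{-\epsilon t}$ is $\mu$-integrable. Lemma 2 now gives

$$\int_{\Gamma_1}\|\gamma\|^2e^{k\psi}d\mu\le Ck^{1+d/2}e^{k(1-\epsilon)}.$$

Letting $k\to\infty$ shows that $\gamma=0$ a.e. on $\Gamma_1\cap\{\psi>1-\epsilon\}$. This contradicts the definition of $s_0$. ∎

**Proof of Corollary 2:** Assume first only that $P$ is analytic and bounded below, and that $\nabla^2P+2I_p$ is positive definite. Then $\|\theta\|^2+P(\theta)$ has a positive definite Hessian and grows superlinearly. So $\theta\mapsto\theta+\nabla P(\theta)/2$ is an analytic diffeomorphism of $\mathbb R^p$, and its inverse is $\delta_P$. Hence $A=(I_p+\nabla^2P/2)^{-1}$ is positive definite, and

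$$V=w+\min_\theta\{\|x-\theta\|^2+P(\theta)\}$$

is an analytic potential. The risk is finite because $\|x-\delta_P\|^2\le\|x\|^2+P(0)-\inf P$. If $P$ tends to infinity, then so does $V$, and Theorem 2 applies. ∎

**Proof of Theorem 3:** Let $\delta_0=tx/(t+\alpha w)$ and $\Lambda=\{wt^\alpha>1,\ t<1+\tau\}$. Then $\delta=\delta_0$ outside $\Lambda$ and $\delta=0$ on $\Lambda$. The set $\Lambda$ is open and nonempty, so $\delta$ is not almost everywhere equal to an analytic function. Hence it is not generalized Bayes.

*Minimaxity.* Write $\delta_0=(1-\phi(u)/u)x$, where $u=\|x\|^2/w$ and $\phi(u)=\alpha u/(u+1+\alpha)$. The risk identity of Efron & Morris (1976) states that

$$p-R(\theta,\eta,\delta_0)=E\Big[\frac\phi u\{2(p-2)-(m+2)\phi\}+4\phi'(1+\phi)\Big].$$

Since $0\le\phi\le\alpha$ and $\phi'\ge0$, the Cauchy-Schwarz inequality bounds this below by

$$(p-2)\alpha\,E\frac{w}{t+\alpha w}\ge c\,\frac{(E\sqrt w)^2}{E(t+\alpha w)}\ge\frac{c}{1+\eta\|\theta\|^2}.$$

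As $\tau\to0$, the set $\Lambda$ shrinks to the point $(0,1)$. For small $\tau$ we have $w\ge1/2$ and $\|x\|\le1/2$ on $\Lambda$, so $S\ge(1+\|\theta\|^2)/4$ there. Hence

$$R(\theta,\eta,\delta)-R(\theta,\eta,\delta_0)\le\mu(\Lambda)\,\eta^{1+n/2}\|\theta\|\,e^{-\eta(1+\|\theta\|^2)/8}\le\frac{C\mu(\Lambda)}{1+\eta\|\theta\|^2}.$$

For small $\tau$ the risk of $\delta$ is therefore at most the minimax value $p$.

*Admissibility.* Let $\delta+\gamma$ be at least as good as $\delta$. For $k\ge1$ and $b>0$ put

$$e_b=\exp\{-k(wb^{-\alpha}+\alpha tb)\}=\exp\{-\eta_bw/2-k\alpha b\|x\|^2\},\qquad\eta_b=2k(b^{-\alpha}+\alpha b).$$

Since $2k\alpha b<\eta_b$, this is the marginal density of a finite prior with $\eta=\eta_b$ and $\theta$ centered normal. Let $u_J(b)=(1-|\log b|/J)_+$, and let $H_J$ be the finite prior with marginal density $\int u_J^2e_b\,db/b$. Direct differentiation gives

$$\nabla_xe_b+2(\delta_0-x)\,\partial_we_b=\frac{2x}{t+\alpha w}\,b\,\partial_be_b.$$

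Integrating by parts in $b$, we find $D_{H_J}=D^0+1_\Lambda\,\delta_0K_{H_J}$, where

$$\|D^0\|\le\frac4{J\|x\|}\int u_Je_b\,\frac{db}b.$$

By the choice of $\alpha$,

$$\int\|x\|^{-2}\eta_b^{-1}e_b\,d\mu=C_k\,b^{1-p/2}\eta_b^{-1-m/2}\le C_k'.$$

The Cauchy-Schwarz inequality therefore gives $\int\|D^0\|^2K_{H_J}^{-1}d\mu=O(1/J)$ for fixed $k$.

As $J\to\infty$, $K_{H_J}$ increases to $K^{(k)}=\int\eta_be_b\,db/b$. Lemma 2 and the Cauchy-Schwarz inequality yield

$$\int\|\gamma\|^2K^{(k)}d\mu\le4\int_{\Lambda\cap\{\gamma\ne0\}}\|\delta_0\|^2K^{(k)}d\mu.\tag{13}$$

The minimum over $b$ of $wb^{-\alpha}+\alpha tb$ is $(1+\alpha)(wt^\alpha)^{1/(1+\alpha)}$. So $k^{-1}e^{k(1+\alpha)}K^{(k)}$ is uniformly bounded on $\Lambda$, and it tends to infinity wherever $wt^\alpha<1$. By (13) and Fatou's lemma, $\gamma=0$ a.e. on $\{wt^\alpha\le1\}$.

Lemma 3, with $\theta_0=0$ and $s=1+\tau$, now gives $\gamma=0$ a.e. on $\Lambda$. The right side of (13) then vanishes, so $\gamma=0$ almost everywhere. ∎

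**Proof of Theorem 4:** Write $M=M_G$, $K=K_G$ and $\delta=\delta_G$, and normalize so that $M\le1$. Jensen's inequality gives

$$1\ge M(\delta(z),0)\ge M(z)\exp\{K(z)S(\delta(z),z)/(2M(z))\}.$$

Hence

$$\|\delta-x\|^2K\le2M\log(1/M)\le1.\tag{14}$$

*Step 1: splitting the prior.* Fix $\epsilon>0$ and a bounded open set $O$ with $M(\cdot,0)\le\epsilon$ on $\partial O$. Let $T$ be either $\bar O$ or the complement of $O$, and let $x\notin T$.

Cover $\mathbb R^p$ by $C_p$ closed cones with vertex $x$ and angular diameter at most $\pi/3$. In each cone that meets $T$, let $x_i$ be a point of $T$ nearest to $x$. Then $x_i\in\partial O$, and $\|\theta-x_i\|\le\|\theta-x\|$ for every $\theta\in T$ in that cone. So the part of $G$ with $\theta\in T$ contributes at most $\sum_iM(x_i,0)\le C_p\epsilon$ to $M(x,w)$.

The contribution to $M(x,0)$ from $\eta\notin[1/L,L]$ is upper semicontinuous in $x$ and decreases to $0$ as $L\to\infty$. By Dini's theorem, it is at most $\epsilon$ on $\bar O$ for some $L$.

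Let $G_1$ be the restriction of $G$ to $O\times[1/L,L]$, which is a finite measure, and let $G_2=G-G_1$. Write $M_i=M_{G_i}$, $K_i=K_{G_i}$ and $\epsilon'=(C_p+1)\epsilon$. We have shown that $M_2\le\epsilon'$ for $x\in O$, and that $M_1\le\epsilon'$ for $x\notin O$. Thus $M_1M_2\le\epsilon'$ everywhere.

*Step 2: polynomials in the marginals.* A product of two densities $f$ is a constant multiple of a third. So any polynomial in $M_1,M_2$ with nonnegative coefficients and no constant term is a marginal density. For $k\ge1$ let $H_k$ have marginal density $\Pi(M_1,M_2)$, where

$$\Pi(a,b)=\sum_{j=k+1}^{2k+1}\binom{2k+1}ja^jb^{2k+1-j}.$$

Differentiation gives

$$\Pi_a-\Pi_b=(2k+1)\binom{2k}k(ab)^k,\qquad\Pi_a\ge(2k+1)a^{2k}.$$

Also, $\Pi$, $\Pi_a$ and $\Pi_b$ are at most $C_ka$ on $[0,1]^2$. So $H_k$ is finite, and $K_{H_k}=\Pi_aK_1+\Pi_bK_2\le C_kM_1K$. By (14), $\delta$ has finite Bayes risk under $H_k$. Since $D_{G_1}+D_{G_2}=0$, we have $D_{H_k}=(\Pi_a-\Pi_b)D_{G_1}$.

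If $\delta+\gamma$ is at least as good as $\delta$, then Lemma 2 gives

$$\int\|\gamma\|^2M_1^{2k}K_1\,d\mu\le2\cdot4^k(\epsilon')^{k-1}\int\|\gamma\|\,M_1M_2\,\|D_{G_1}\|\,d\mu.$$

The last integral is finite by the case $k=1$ of that lemma. Letting $k\to\infty$ shows that $\gamma=0$ a.e. on $\{M_1>2\sqrt{\epsilon'}\}$. This set contains $\{x\in O,\ M>\epsilon'+2\sqrt{\epsilon'}\}$. By Condition 2, we can take $\epsilon$ arbitrarily small and $O$ arbitrarily large. Hence $\gamma=0$ almost everywhere. ∎

**Proof of Corollary 3:** Integrate out $\theta$ and $\eta$, and put $\lambda=1/(1+\nu)$. This gives

$$M_G\propto\int_0^1\lambda^{p/2+a}(1-\lambda)^b\,(w+\beta+\lambda\|x\|^2)^{k-(n+1)/2}\,d\lambda.$$

By dominated convergence, this function is bounded, continuous and vanishes at infinity. ∎

**Proof of Theorem 5:** Suppose that $\delta$ is admissible, and that the coordinate in question is the first. Take $G_j$ from Lemma 1, and put $\epsilon_j^2=\int\|\delta_j-\delta\|^2K_{G_j}d\mu$, where $\delta_j=\delta_{G_j}$. Passing to a subsequence, we may assume that $\delta_j\to\delta$ almost everywhere.

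We work in natural coordinates, on a small closed ball $\Omega$ centered at the point $\zeta_0$ that corresponds to $(x_0,1)$. Write $N=M_{G_j}$ and $K=K_{G_j}$. Then $\nabla N=K(\delta_j,1)$, and $K\ge c$ on $\Omega$. All constants below are independent of $j$.

*Step 1: the $\delta_j$ are uniformly bounded on $\Omega$.* Otherwise, along a subsequence, there are points $z_j\in\Omega$ with limit $z^*$ such that $\|\delta_j(z_j)\|\to\infty$ and the directions of $\delta_j(z_j)$ converge to some $u$. Choose a point $z'$ at which $\delta_j(z')\to\delta(z')$, with $x'$ close to $x^*$, $u\cdot(x'-x^*)>0$, and $w'$ close to $w^*+1$. Since $\delta$ is bounded near $x_0$, the relation of Definition 2 for $\delta_j$ gives $z'\to z_j\to z'$ for large $j$. But a Bayes estimator has no cycles.

*Step 2: comparison of values of $K$.* Let $e$ be the last coordinate vector, so that $K=\partial_eN$. By Step 1 there is $q_0$ such that $N$ is nondecreasing in $\Omega$ along each direction $h+q_0re$ with $\|h\|\le r$. If $\|\zeta-\zeta'\|\le r$, convexity gives

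$$rK(\zeta)\le N(\zeta+re)-N(\zeta)\le N(\zeta'+(q_0+1)re)-N(\zeta'-q_0re).$$

With $q=2q_0+1$ it follows that

$$K(\zeta)\le q\,K(\zeta'+qre),\tag{15}$$

provided that all these points lie in $\Omega$.

*Step 3: propagation of smallness.* Let $B_\rho$ be the real ball of small radius $\rho$ about a point $\zeta^*=\zeta_0+he$. There are two fixed balls $\omega_1,\omega_2$ in the unit ball such that $\delta_1=g_i$ on $\zeta^*+\rho\,\omega_i$.

We use a standard estimate. There are $R>1$ and $\beta\in(0,1)$ such that every holomorphic function $E$ with $|E|\le1$ on the complex ball of radius $R$ satisfies

$$\sup_{\|\zeta\|\le1}|E(\zeta)|\le C\|E\|_{L^2(\omega_i)}^\beta.\tag{16}$$

Indeed, for polynomials of degree $k$, the supremum over the unit ball is at most $C_1^{k+1}$ times the $L^2(\omega_i)$ norm. Take $R=2C_1$ and apply this to the Taylor polynomial of $E$. The supremum in (16) is then at most $C_1^{k+1}\|E\|_{L^2(\omega_i)}+C2^{-k}$, and optimizing over $k$ gives (16).

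Put $r=2R\rho$, and let $K^+$ and $K^-$ be the maximum and minimum of $K$ on $B_r$. The function $N$ is a sum of exponentials with positive coefficients. So $\partial_l^2N$ is convex, and on $B_{r/2}$ it is bounded by a difference quotient of $\partial_lN$, hence by $CK^+/r$. For the same reason,

$$\|\nabla N(\zeta+iy)-\nabla N(\zeta)\|\le\|y\|\,\Delta N(\zeta).$$

Therefore the holomorphic functions $E_i=\partial_1N-g_i\,\partial_eN$ are bounded by $CK^+$ on the complex ball of radius $R\rho$ about $\zeta^*$.

On $\zeta^*+\rho\,\omega_i$ we have $E_i=K(\delta_{j,1}-\delta_1)$, so the $L^2$ norm of $E_i$ there is at most $C\epsilon_j(K^+)^{1/2}$. Next, $E_2-E_1=(g_1-g_2)K$. Since $g_1-g_2$ vanishes to some finite order $\nu\ge0$ at $x_0$, we have $\sup_{B_\rho}|g_1-g_2|\ge c\rho^\nu$. Rescaling (16) gives

$$\rho^\nu K^-\le C\epsilon_j^\beta\,\rho^{-d}(K^+)^{1-\beta/2}.\tag{17}$$

*Step 4: choice of the ball.* We use Borel's growth argument. Choose $C_0$ so that the nondecreasing function $\kappa(h)=\log\{C_0K(\zeta_0+he)\}$ is at least $1$. Let $h_0=0$ and $h_{i+1}=h_i+c_0/\kappa(h_i)$, where $c_0$ is a small constant.

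Suppose that $\kappa(h_{i+1})>(1+\beta/2)\kappa(h_i)$ for every $i$. Then the $h_i$ stay below $c_0(1+2/\beta)$ while $\kappa(h_i)\to\infty$, which is impossible. So there is a first index $i$ with $\kappa(h_{i+1})\le(1+\beta/2)\kappa(h_i)$, and $h_{i+1}\le c_0(1+2/\beta)$.

Write $\kappa=\kappa(h_i)$, and take $\zeta^*=\zeta_0+\frac12(h_i+h_{i+1})e$ and $r=c_0/(2q\kappa)$. For small $c_0$ all the points used above lie in $\Omega$. By (15),

$$K^-\ge ce^\kappa,\qquad K^+\le Ce^{(1+\beta/2)\kappa}.$$

Then (17) gives $\epsilon_j^\beta\ge c\,\kappa^{-\nu-d}e^{\beta^2\kappa/4}$. The right side is bounded away from zero for $\kappa\ge1$. This contradicts $\epsilon_j\to0$. ∎

**Proof of Theorem 6:** We may assume that $V\ge0$ and $V(\cdot,w_0)\le s$. Let $\Phi$ be a nondecreasing $C^1$ function that equals $0$ on $(-\infty,s]$, equals $1$ on $[s+1,\infty)$, and satisfies $\Phi'^2\le C\Phi$. Put

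$$v(x)=-\frac{\epsilon x}{1+\|x\|^2},\qquad\gamma=w^{1-m/2}\,\Phi'(V)\,(\partial_wV)\,v.$$

Where $\gamma\ne0$ we have $w\ge w_0$ and, by concavity, $\partial_wV\le(s+1)/w$. So $\gamma$ is bounded, and $w^{m/2-1}\|\gamma\|^2\le C\Phi(V)\|v\|^2$.

By (2),

$$2w^{m/2-1}\gamma\cdot(\delta-\theta)=-v\cdot\nabla_x\Phi(V)+2v\cdot(x-\theta)\,\partial_w\Phi(V).$$

Fix a parameter value at which $\delta$ has finite risk. Multiply by $f$, and integrate the first term by parts in $x$ and the second in $w$. The terms containing $x-\theta$ cancel. So $R(\theta,\eta,\delta+\gamma)-R(\theta,\eta,\delta)$ is at most a positive multiple of

$$\iint\Phi(V)\,\{C\|v\|^2+\operatorname{div}v\}\,f\,dx\,dw.$$

The expression in braces is at most $\{C\epsilon^2-(p-2)\epsilon\}/(1+\|x\|^2)$, which is negative for small $\epsilon$. Thus $\delta+\gamma$ is strictly better wherever $\delta$ has finite risk. If there is no such parameter value, then $\delta$ is trivially inadmissible. ∎

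**Proof of Corollary 4:**

(i) Sufficiency is Corollary 2. Suppose that $\rho_i$ is not analytic at a knot $a$. The $i$th coordinate of $\delta_P$ is the inverse of $\theta\mapsto\theta+\partial\rho_i(\theta)/2$. If $\rho_i'$ jumps at $a$, this inverse changes from a constant to a strictly increasing analytic function. If $\rho_i'$ is continuous at $a$, its two analytic pieces differ, and so do the two pieces of the inverse. In both cases Theorem 5 applies.

(ii) Use the potential from the proof of Corollary 2. We have $P(\delta_P(x))\le V(x,0)\le P(x)$, and $\delta_P$ is onto. So $V(\cdot,0)$ is bounded if and only if $P$ is. If it is unbounded, then Condition 2 holds with balls $O$, and Theorem 2 applies. If it is bounded, then Theorem 6 applies.

(iii) If the infimum is zero, then Condition 2 holds with balls $O$, and Theorem 4 applies. Otherwise, uniform continuity gives $\inf_xM_G(x,w_0)>0$ for some $w_0>0$. The potential $-\log M_G$ is bounded below, is concave in $w$, and tends to infinity with $w$. So Theorem 6 applies. ∎
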